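# Optimizing pred(25) on 0-1 Data: A Sharp Harmonic Bound and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pred(25) value of a model is the proportion of observations that it predicts with relative error at most 25%. Maximizing it over linear models with no free term is NP-hard, but the known proof relies on large numbers in the data. We ask what happens when each of the $n$ inputs is 0 or 1, each output is 1, and no observation has only zero inputs. We show that the proportion that can always be attained is exactly $1/H_n$, where $H_n=1+1/2+\ldots+1/n$, even though arbitrary real coefficients are allowed. For every fixed tolerance $\alpha\in(0,1)$, we also show that, unless P = NP, the best polynomial-time approximation ratio is asymptotically $(\ln n)/H_m$, where $m=\lfloor(1+\alpha)/(1-\alpha)\rfloor$. This ratio stays the same when the data may also contain $-1$. The main tool is a sharp inequality for subset sums of real numbers.

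## 1 Formulation of the Problem

**pred(25): a brief reminder.** Suppose that we have $K$ observations $(x_{1k},\ldots,x_{nk},y_k)$ and want to describe them by a linear model $y\approx\sum_i c_i\cdot x_i$. In software engineering, a model is often judged by the proportion of observations on which its relative error is at most $\alpha$. The usual choice is $\alpha=0.25$, and the resulting criterion is called pred(25). Ceberio, Kosheleva, and Kreinovich [2] proved that optimizing this criterion is NP-hard.

**Where this hardness comes from.** The reduction in [2] copies the weights of a partition problem into the data. The partition problem is hard only when these weights are large. Also, the best possible numbers of correct predictions in the positive and negative instances differ by just one. So this reduction says nothing about data with small values, and little about approximation.

**Problem.** Let us remove the large numbers altogether, and allow only the inputs $0,\pm1$ and the outputs $\pm1$. After a change of units, this covers all data with non-zero outputs in which, for each $i$, the non-zero ratios $|x_{ik}/y_k|$ are equal. Three questions arise.

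- What proportion of such observations can a linear model always fit?
- If some model fits 99% of them, can we efficiently find a model that does noticeably better than this guaranteed proportion?
- How much do we gain from being allowed a 25% error?

**What is known.** For general data, satisfying as many linear constraints as possible is hard to approximate [1, 4].

If the inputs are 0 or 1, the outputs are 1, and the *coefficients are also required to be 0 or 1*, then exact fitting is the Unique Coverage problem. It has an $O(\log n)$-approximation [5], and the ratio $\ln n+1$ is attained in [3]. Guruswami and Lee [12] proved a nearly logarithmic lower bound, assuming that NP has no quasi-polynomial algorithms. For interval constraints with a 0-1 matrix and non-negative unknowns, non-matching upper and lower bounds are given in [7].

These lower bounds do not answer our questions, since regression coefficients are arbitrary real numbers. For example, if each observation contains exactly $r$ ones, then the model $c_i=1/r$ fits all of them. Small coefficients can add up to a value inside the tolerance interval, and large coefficients of opposite signs can cancel.

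**What we prove in this paper.** We show that, on these data, the asymptotic answer depends on $\alpha$ only through the harmonic number $H_m$, where $m=\lfloor(1+\alpha)/(1-\alpha)\rfloor$.

A polynomial-time algorithm fits the proportion $(1-o(1))\cdot H_m/\ln n$ of the observations that have a non-zero input. Improving this by a constant factor is NP-hard, even if some model fits 99% of the observations exactly. So, unless P = NP, the best approximation ratio is a step function of the tolerance:

| tolerance | asymptotically best ratio |
|---|---|
| $0<\alpha<1/3$ | $\ln n$ |
| $1/3\le\alpha<1/2$ | $(2/3)\cdot\ln n$ |
| $1/2\le\alpha<3/5$ | $(6/11)\cdot\ln n$ |

For pred(25) and data without negative values, we find the guaranteed proportion exactly, for every $n$: it is $1/H_n$. In the worst case, therefore, the 25% tolerance gives no advantage over exact fitting.

Real coefficients are handled by the inequality in Proposition 1, which is, to the best of our knowledge, new.

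## 2 Main Results and Their Proofs

**Definition 1.** *Let $\alpha\in(0,1)$ be a fixed rational number.*

- *By* unit data, *we mean a list of observations $(x_{1k},\ldots,x_{nk},y_k)$, possibly with repetitions, in which $x_{ik}\in\{-1,0,1\}$, $y_k\in\{-1,1\}$, and each observation has a non-zero input.*
- *Unit data are called* 0-1 data *if all $x_{ik}\in\{0,1\}$ and all $y_k=1$.*
- *As in [2], a vector $c\in\mathbb R^n$* fits *the $k$-th observation if*
$$\Big|y_k-\sum_i c_i\cdot x_{ik}\Big|\le\alpha\cdot\Big|\sum_i c_i\cdot x_{ik}\Big|.$$
*The proportion of the observations that $c$ fits is denoted by $\mathrm{pred}_\alpha(c)$.*

**Notation.** We put $\rho=(1+\alpha)/(1-\alpha)$ and $m=\lfloor\rho\rfloor$. For pred(25), we have $\rho=5/3$ and $m=1$. If we multiply all the coefficients by $1+\alpha$, then the condition for fitting becomes

$$1\le y_k\cdot\sum_i c_i\cdot x_{ik}\le\rho.\tag{1}$$

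Measuring the error relative to $y_k$ also leads to (1), after division by $1-\alpha$. So all our results hold for both conventions. For a set $S$ of inputs, we write $c(S)=\sum_{i\in S}c_i$.

**Proposition 1.** *For all real numbers $c_1,\ldots,c_n$ and all $0<a\le b$, we have*

$$\sum_{S:\ a\le c(S)\le b}\ \frac{1}{|S|\cdot\binom{n}{|S|}}\ \le\ H_{\lfloor b/a\rfloor}.\tag{2}$$

*Equality holds if $n\ge\lfloor b/a\rfloor$ and all $c_i=a$.*

**Proof.** The term corresponding to $S$ equals $(|S|-1)!\cdot(n-|S|)!/n!$. This is the probability that $S$ is the set of elements of a cycle in a uniformly random permutation of $\{1,\ldots,n\}$. Call a cycle *good* if the sum of its values $c_i$ lies in $[a,b]$. Then the left-hand side of (2), which we denote by $\Phi(c)$, is the expected number of good cycles.

We use induction on $n$. For $n=0$, we have $\Phi=0$.

Suppose first that all $c_i\ge a$. Then a good cycle has at most $\lfloor b/a\rfloor$ elements. The expected number of cycles of length $l\le n$ is $1/l$. This gives (2), and also the statement about equality.

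Suppose now that some value is smaller than $a$, say $c_n<a$. A uniformly random permutation of $n$ elements is obtained from a uniformly random permutation of the first $n-1$ elements by independently choosing one of $n$ equally probable options.

- We can make $n$ a cycle by itself. This cycle is not good, so the expected number of good cycles is $\Phi(c_1,\ldots,c_{n-1})$.
- For any $j<n$, we can insert $n$ right after $j$ in the cycle of $j$. Then the expected number of good cycles is $\Phi(c_1,\ldots,c_j+c_n,\ldots,c_{n-1})$.

So $\Phi(c)$ is the average of $n$ values, each of which is at most $H_{\lfloor b/a\rfloor}$ by induction. The proposition is proven.

*Comment.* This way of generating a permutation is the standard "Chinese restaurant" construction. The idea of absorbing an unwanted element into the others was suggested by Lazard elimination; see [14].

*Comment.* Taking expected values in (2) gives a statement about an arbitrary real random walk $S_1,S_2,\ldots$ with independent identically distributed steps:
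$$\sum_{l\ge1}\frac1l\cdot\Pr(a\le S_l\le b)\le H_{\lfloor b/a\rfloor}.$$

**Proposition 2.**

(a) *For 0-1 data, we can compute, in polynomial time, a vector $c$ with $\mathrm{pred}_\alpha(c)\ge H_m/(H_n+H_m-1)$.*

(b) *For unit data, we can compute, in polynomial time, a vector $c$ with $\mathrm{pred}_\alpha(c)\ge H_m/(H_n+4m)$.*

(c) *For every $n$, there are 0-1 data for which $\mathrm{pred}_\alpha(c)\le H_m/H_n$ for all $c\in\mathbb R^n$.*

*In particular, for $\alpha<1/3$, the smallest value of $\max_c\mathrm{pred}_\alpha(c)$ over all 0-1 data with $n$ inputs is exactly $1/H_n$.*

**Proof.** We use the form (1).

$1^\circ$. Order the inputs at random, and let $A_j$ be the set of the first $j$ of them. Let $T$ be the set of non-zero inputs of some observation, and let $r=|T|$. Then

$$\sum_{j=1}^n\frac1j\cdot\Pr(|A_j\cap T|=l)=\frac1l\qquad\text{for }1\le l\le r.\tag{3}$$

Indeed, given that $|A_j\cap T|=l$, the $j$-th input belongs to $T$ with probability $l/j$. So $(l/j)\cdot\Pr(|A_j\cap T|=l)$ is the probability that the $l$-th element of $T$ appears in position $j$. These probabilities add up to 1.

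$2^\circ$. For each of (a) and (b), we will list $n+1$ random models and give them weights. For every observation, the weighted sum of the probabilities of fitting it will be at least $H_m$. Then one of the random models has expected $\mathrm{pred}_\alpha$ at least $H_m$ divided by the total weight.

We make this model deterministic by fixing its coefficients one by one, never decreasing the conditional expectation. All the required expectations are sums of polynomially many products of hypergeometric and binomial probabilities. So this takes polynomial time.

$3^\circ$. For (a), the $j$-th model has $c_i=1$ on $A_j$ and $c_i=0$ elsewhere, and its weight is $1/j$. By (3), these models contribute $H_{\min(m,r)}\ge1$.

The last model has all $c_i=1$ and weight $H_m-1$. It fits every observation with $r\le m$. So the weighted sum is always at least $H_m$, and the total weight is $H_n+H_m-1$.

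$4^\circ$. For (b), the $j$-th model has independent random signs $c_i=\pm1$ on $A_j$ and zeros elsewhere, again with weight $1/j$. Given that $|A_j\cap T|=l$, the middle expression in (1) is distributed as the position $W_l$ of the simple symmetric random walk.

Let $\tau_d$ be the first time at which this walk reaches $d\ge1$. By [10, Chapter III],
$$\Pr(\tau_d=l)=\frac dl\cdot\Pr(W_l=d),\qquad \Pr(\tau_d>r)=\Pr(-d\le W_r<d).$$
The last event contains at most $d$ possible values of $W_r$, each of probability at most $1/\sqrt r$. So, by (3), these models contribute
$$\sum_{d=1}^m\sum_{l=1}^r\frac1l\cdot\Pr(W_l=d)=\sum_{d=1}^m\frac1d\cdot\Pr(\tau_d\le r)\ge H_m-\frac m{\sqrt r}.$$

In the last model, each $c_i$ is the difference of two fair bits, with all the bits independent. The middle expression in (1) then equals 1 with probability
$$4^{-r}\binom{2r}{r+1}=\frac r{r+1}\cdot4^{-r}\binom{2r}{r}\ge\frac1{4\sqrt r}.$$
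Giving this model the weight $4m$ makes up the missing $m/\sqrt r$. The total weight is $H_n+4m$.

$5^\circ$. For (c), we take each non-empty set $S$ and repeat the observation with ones exactly on $S$ a total of $(|S|-1)!\cdot(n-|S|)!$ times. This gives $n!\cdot H_n$ observations. By Proposition 1 with $[a,b]=[1,\rho]$, no vector fits more than $n!\cdot H_m$ of them. The proposition is proven.

*Comment.* For $m=1$, part (a) is essentially the Unique Coverage bound of [3]. Part (c) shows that neither real coefficients nor a 25% tolerance can improve it. Part (b) shows that outputs of both signs cost nothing asymptotically, whereas fitting only the more frequent sign could lose a factor of 2.

For the data in part (c), no good model exists. We now show that the same bound limits efficient algorithms even when an almost perfect model does exist.

**Proposition 3.** *For every $\alpha$ and every $\varepsilon\in(0,1)$, it is NP-hard to distinguish between the following two types of 0-1 data:*

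- *some $c\in\{0,1\}^n$ predicts at least a proportion $1-\varepsilon$ of the observations exactly;*
- *every $c\in\mathbb R^n$ has $\mathrm{pred}_\alpha(c)\le(1+\varepsilon)\cdot H_m/\ln n$.*

**Proof.** Each observation will consist of a short main part and a long random part. In the positive case, the main part will sum to 1, and the random part will almost always sum to 0. In the negative case, almost always, either the random part fluctuates too much, or the main part is negligible and Proposition 1 applies.

The use of random sets of many different sizes comes from the work on Unique Coverage [5, 12]. Our use of labels is similar in spirit to the hardness proofs for learning monomials [9].

$1^\circ$. *Known results that we use.*

**(A)** A Label Cover instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\lambda$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\lambda(v))=\lambda(u)$. For instances of size $N$, with $|V|,|E|,|\Sigma|\le N$, it is NP-hard to decide whether some labeling satisfies all the edges, or every labeling satisfies at most a proportion $(\ln N)^{-7}$ of them [6, Corollary 1.4].

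**(B)** There is a polynomial-time generator that turns $O(\log n+\log^2(1/\gamma))$ random bits into a vector $z\in\{0,1\}^n$ with the following property. The probability of every linear inequality in $z$ is within $\gamma$ of its probability for a uniformly random vector [13].

**(C)** For every $\kappa>0$, there is an integer $t\ge2$ such that all $t$-wise independent complex random variables $Y_j$ with $|Y_j|\le1$ satisfy
$$\Big|\mathbb E\prod_jY_j-\prod_j\mathbb E\,Y_j\Big|\le\kappa\cdot s,\qquad\text{where } s=\sum_j\mathbb E\,|Y_j-\mathbb E\,Y_j|^2.$$
Indeed, by [11, Lemma 4.1 and formula (3)], for even $r$ and $Cr$-wise independent variables, the left-hand side is at most $(C\cdot s/r)^{r/2}$, where $C$ is an absolute constant. It is also at most 2. Hence it is at most $2C\cdot s/r$.

**(D)** If at least $r$ of the numbers $c_j$ satisfy $|c_j|>\delta$, then the sum over a uniformly random subset lies in any given interval of length $\delta$ with probability at most $1/\sqrt r$ [8].

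$2^\circ$. *Parameters.* Since $\rho<m+1$, we can fix $\theta\in(0,1/2)$ for which
$$\frac{\rho+2\theta}{1-2\theta}<m+1.$$
Fix a smooth function $f:\mathbb R\to[0,1]$ that equals 1 on $[1-\theta,\rho+\theta]$ and 0 outside $I=[1-2\theta,\rho+2\theta]$. We can write
$$f(x)=\int h(\xi)\cdot e^{\mathrm i\xi x}\,d\xi,\qquad\text{with } \|h\|_1<\infty.$$

Choose $\kappa>0$ with $12\sqrt\kappa\cdot\|h\|_1\le\varepsilon/4$, and take the corresponding $t$ from (C). Choose an integer $\beta\ge6$ with $(\beta+2)/(\beta-5)\le1+\varepsilon/4$. All these constants depend only on $\alpha$ and $\varepsilon$.

Now take an instance from (A). We may assume that $N$ is sufficiently large. Let $Q=N^\beta$. Our inputs are the triples $(v,\sigma,q)\in V\times\Sigma\times\{1,\ldots,Q\}$, so $Q\le n\le N^{\beta+2}$.

Let $P$ and $1/\gamma$ be powers of two with
$$n^2\le P<2n^2,\qquad \ln^2N\le1/\gamma<2\ln^2N,$$
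and let $\ell_0=\lceil P\cdot N^5/Q\rceil$.

$3^\circ$. *The reduction.* We generate a random observation by the following steps, using independent randomness in each of them.

1. Choose an edge $(u,v)$ and a number $q\in\{1,\ldots,Q\}$ uniformly. Let $F=\{v\}\times\Sigma\times\{q\}$.
2. Choose a set $J\subseteq\Sigma$ that contains each label with probability $\gamma$, pairwise independently. Let $B$ consist of all triples $(v',\sigma,q')$ such that $q'\ne q$ and $\pi_{e'}(\sigma)\in J$ for some edge $e'=(u,v')$.
3. Choose $\ell\in\{\ell_0,\ldots,P\}$ with probability proportional to $\lfloor P/\ell\rfloor$.
4. *Mark* each element of $B$ with probability $\ell/P$, $t$-wise independently.
5. Choose $z\in\{0,1\}^n$ by the generator (B).

The observation has ones on $F$ and on the marked elements $j\in B$ with $z_j=1$. Its other inputs are 0, and its output is 1. The sets $F$ and $B$ are disjoint.

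In Steps 2 and 4, we use the values of a random polynomial of bounded degree over a field of characteristic 2. In Step 5, the seed has $O(\log N)$ bits. So each step makes a uniform choice from a fixed list of polynomial length. Our data consist of the observations corresponding to all combinations of these choices, and they can be constructed in deterministic polynomial time.

The sum of the weights in Step 3 is at least $P\cdot L$, where $L=\ln(P/\ell_0)-1$. Therefore,

$$\Pr(\ell)\le\frac1{\ell\cdot L},\qquad L=(\beta-5)\cdot\ln N-O(1).\tag{4}$$

$4^\circ$. *The positive case.* Suppose that $\lambda$ satisfies all the edges. Give the input $(v,\sigma,q)$ the coefficient 1 if $\sigma=\lambda(v)$, and 0 otherwise. Then $c(F)=1$. If $\lambda(u)\notin J$, then all the coefficients in $B$ are 0. So the prediction is exact with probability at least $1-\gamma\ge1-\varepsilon$.

$5^\circ$. *The negative case: two situations.* From now on, suppose that no labeling satisfies more than a proportion $(\ln N)^{-7}\le\gamma^3$ of the edges. Fix any real vector $c$. We will bound the probability of (1).

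Call an input *large* if its coefficient exceeds $\theta/N$ in absolute value. We claim that, with probability at least $1-3\gamma$, Steps 1 and 2 lead to at least one of the following situations:

- (I) the set $B$ contains at least $\gamma\cdot Q/N-1$ large inputs;
- (II) $|c(F)|\le\theta$.

Call a vertex $v\in V$ *active* if, for some label $\sigma$, at least $\gamma\cdot Q/N$ of the inputs $(v,\sigma,q)$ are large. For each active $v$, fix one such label $\lambda(v)$. For $u\in U$, let
$$\Lambda_u=\{\pi_{e'}(\lambda(v')):\ e'=(u,v')\in E,\ v'\text{ is active}\}.$$
If $J$ meets $\Lambda_u$, then (I) holds. There are three types of edges $(u,v)$.

- *The vertex $v$ is not active.* Then $F$ contains a large input for fewer than $\gamma\cdot Q$ values of $q$. So (II) fails with probability at most $\gamma$.
- *The vertex $v$ is active and $|\Lambda_u|\ge\gamma^{-2}$.* By Chebyshev's inequality, $J$ misses $\Lambda_u$ with probability at most $1/(\gamma\cdot|\Lambda_u|)\le\gamma$.
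- *The vertex $v$ is active and $|\Lambda_u|<\gamma^{-2}$.* Label each $u$ with non-empty $\Lambda_u$ by a random element of this set. Each edge of this type is then satisfied with probability greater than $\gamma^2$. So the proportion of such edges is at most $\gamma$.

This proves the claim.

Once Steps 1–4 are fixed, the indicator of (1) is the difference of the indicators of two linear inequalities in $z$. So, at the cost of an error of $2\gamma$, we may assume that $z$ is uniformly random. We make this assumption, and we fix the results of Steps 1 and 2.

$6^\circ$. *Situation* (I). For each $\ell$, the expected number of marked large inputs is at least
$$\frac{N^5}{Q}\cdot\Big(\frac{\gamma\cdot Q}N-1\Big)\ge2N^3.$$
By Chebyshev's inequality, there are at least $N^3$ of them, except with probability at most $2/N^3$.

The interval $[1,\rho]$ can be covered by $O(N)$ intervals of length $\theta/N$. So, by (D), the probability of (1) is $O(N^{-1/2})$, which is at most $\gamma$.

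$7^\circ$. *Situation* (II). Let $S_\ell$ be the sum of $c_j\cdot z_j$ over the marked $j\in B$, for a given $\ell$. Condition (1) implies that $f(S_\ell)=1$. So, by (4), its probability is at most

$$\frac1L\cdot\sum_{\ell=\ell_0}^P\frac1\ell\cdot\mathbb E f(S_\ell).\tag{5}$$

We first estimate this sum for the variables $S'_\ell$ that are defined in the same way, but with fully independent marks.

Form a subset of $B$ by taking each element independently with probability $p$, and let $\psi(p)$ be the probability that its sum lies in $I$. Then $\mathbb E f(S'_\ell)\le\psi(\ell/(2P))$. For $1\le l\le|B|$, we have
$$\int_0^1p^{l-1}(1-p)^{|B|-l}\,dp=\frac1{l\cdot\binom{|B|}{l}}.$$
So Proposition 1 and the choice of $\theta$ give
$$\int_0^1\psi(p)\,\frac{dp}p\le H_m.$$

Also, $|\psi(p)-\psi(p')|\le n\cdot|p-p'|$, since the two random subsets can be coupled so that each element differs with probability $|p-p'|$. Hence
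$$\frac1\ell\cdot\psi\Big(\frac\ell{2P}\Big)\le\int_{(\ell-1)/(2P)}^{\ell/(2P)}\psi(p)\,\frac{dp}p+\frac n{2P\cdot\ell}.$$
Adding these inequalities and using $P\ge n^2$, we get

$$\sum_{\ell=\ell_0}^P\frac1\ell\cdot\mathbb E f(S'_\ell)\le H_m+o(1).\tag{6}$$

$8^\circ$. *Situation* (II), *continued.* It remains to compare $S_\ell$ with $S'_\ell$. A small constant error for each $\ell$ would not suffice, since the weights $1/\ell$ add up to about $L$. We show that, for each frequency $\xi$, the error is concentrated on a short range of scales.

Fix $\xi$. Let $d_j=\sin^2(\xi\cdot c_j/2)$, and let $D=\frac1P\sum_{j\in B}d_j$. Averaging over $z$ gives
$$\mathbb E\,e^{\mathrm i\xi S_\ell}=\mathbb E\prod_{j\in B}Y_j,$$
where $Y_j=(1+e^{\mathrm i\xi c_j})/2$ if $j$ is marked, and $Y_j=1$ otherwise. For marked $j$, we have $|1-Y_j|^2=d_j$ and $|Y_j|^2=1-d_j$.

The variances of the $Y_j$ therefore add up to at most $\ell\cdot D$. By (C),
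$$\Delta_\ell:=\big|\mathbb E\,e^{\mathrm i\xi S_\ell}-\mathbb E\,e^{\mathrm i\xi S'_\ell}\big|\le\kappa\cdot\ell\cdot D.$$
If $D=0$, then all $\Delta_\ell=0$. So let $D>0$.

For a second bound, let $Z$ be the sum of the $d_j$ over the marked $j$. Its mean is $\ell\cdot D$, and its variance is at most $\ell\cdot D$. Since $|\prod_j Y_j|\le e^{-Z/2}$, Chebyshev's inequality gives
$$\big|\mathbb E\,e^{\mathrm i\xi S_\ell}\big|\le\frac4{\ell\cdot D}+e^{-\ell\cdot D/4}\le\frac8{\ell\cdot D}.$$
The same holds for $S'_\ell$, so $\Delta_\ell\le16/(\ell\cdot D)$.

We use the first bound for $\ell\le x:=4/(D\sqrt\kappa)$, and the second for $\ell>x$. Since $\sum_{\ell>x}\ell^{-2}\le2/x$, we obtain
$$\sum_\ell\frac{\Delta_\ell}\ell\le\kappa\cdot D\cdot x+\frac{32}{D\cdot x}=12\sqrt\kappa.$$
This bound does not depend on $\xi$. Multiplying it by $|h(\xi)|$ and integrating, we conclude that

$$\sum_{\ell=\ell_0}^P\frac1\ell\cdot\big|\mathbb E f(S_\ell)-\mathbb E f(S'_\ell)\big|\le\frac\varepsilon4.\tag{7}$$

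$9^\circ$. *Conclusion.* The exceptional outcomes of Steps 1 and 2, the replacement of $z$, and situation (I) together contribute at most $6\gamma$. Situation (II) is bounded by (5)–(7). So, uniformly in $c$, the proportion of fitted observations is at most
$$\frac{H_m+\varepsilon/4+o(1)}L+6\gamma.$$
Here $\gamma=o(1/\ln n)$ and $(\ln n)/L\le1+\varepsilon/4+o(1)$. Since $H_m\ge1$ and $(1+\varepsilon/4)^2<1+\varepsilon$, this proportion is at most $(1+\varepsilon)\cdot H_m/\ln n$ for large $N$. The proposition is proven.

**Corollary.** *For every $\alpha$, maximizing $\mathrm{pred}_\alpha$ on unit data has a polynomial-time algorithm with approximation ratio $(\ln n)/H_m+O(1)$. Unless P = NP, for no $\delta\in(0,1)$ is there such an algorithm with ratio $(1-\delta)\cdot(\ln n)/H_m$ for all large $n$, even on 0-1 data.*

**Proof.** The first statement follows from Proposition 2(b). For the second, choose $\varepsilon$ with $(1-\varepsilon)/(1-\delta)>1+\varepsilon$. An algorithm with the smaller ratio would then distinguish between the two types of data in Proposition 3.

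*Comment.* It is noted in [2] that exact optimization stays NP-hard when 99% of the observations can be fitted. By Proposition 3, under this promise it is NP-hard to fit even the proportion $1.01/\ln n$ to within 25%, and this is so already for 0-1 data. The promise cannot be raised to 100%: the conditions (1) then form a feasible system of linear inequalities, which can be solved in polynomial time.

## References

1. E. Amaldi and V. Kann, "The complexity and approximability of finding maximum feasible subsystems of linear relations", *Theoretical Computer Science*, 1995, Vol. 147, pp. 181–210.
2. M. Ceberio, O. Kosheleva, and V. Kreinovich, *Optimizing pred(25) Is NP-Hard*, University of Texas at El Paso, Technical Report UTEP-CS-15-06, 2015.
3. P. Cervenjak, J. Gan, S. W. Umboh, and A. Wirth, *Maximum Unique Coverage on Streams: Improved FPT Approximation Scheme and Tighter Space Lower Bound*, arXiv:2407.09368, 2024.
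4. T.-J. Chin, Z. Cai, and F. Neumann, *Robust Fitting in Computer Vision: Easy or Hard?*, arXiv:1802.06464, 2018.
5. E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: approximability of the unique coverage problem", *SIAM Journal on Computing*, 2008, Vol. 38, pp. 1464–1483.
6. I. Dinur and D. Steurer, "Analytical approach to parallel repetition", *Proceedings of STOC*, 2014; arXiv:1305.1979.
7. K. Elbassioni, R. Raman, S. Ray, and R. Sitters, "On the approximability of the maximum feasible subsystem problem with 0/1-coefficients", *Proceedings of SODA*, 2009.
8. P. Erdős, "On a lemma of Littlewood and Offord", *Bulletin of the American Mathematical Society*, 1945, Vol. 51, pp. 898–902.
9. V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces", *SIAM Journal on Computing*, 2009, Vol. 39, pp. 606–645.
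10. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. 1, 3rd edition, Wiley, New York, 1968.
11. P. Gopalan, D. M. Kane, and R. Meka, "Pseudorandomness via the discrete Fourier transform", *Proceedings of FOCS*, 2015; arXiv:1506.04350.
12. V. Guruswami and E. Lee, "Nearly optimal NP-hardness of unique coverage", *Proceedings of SODA*, 2016.
13. R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions", *SIAM Journal on Computing*, 2013, Vol. 42, pp. 1275–1301.
14. C. Reutenauer, *Free Lie Algebras*, Oxford University Press, Oxford, 1993.
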